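# Receptor saturation can turn optimal olfactory zones into overlapping bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Olfactory receptor types occupy broad, overlapping bands in the nose, whereas information maximization with linear receptors predicts disjoint zones sorted by odorant absorption. We analyze the placement of saturating receptors with Hill coefficient $h$ in a one-dimensional cavity with weak additive noise. In the limit of steep responses, we prove that the optimal share of a type at each position is proportional to the probability density that its activation ends there. This law holds for non-degenerate, arbitrarily broad tuning and for any odor distribution with bounded density and support. If the ligands of each type share a decay length and the odor statistics are smooth, we also obtain results at every $h$. First, a local version of the law holds with an explicit error bound. Second, when affinities are optimized too, we find a necessary and sufficient condition for disjoint zones to be asymptotically optimal in large arrays made of finitely many classes of types. For log-normal inputs, the standard deviation of the log-concentration must not exceed about $1.69/h$, whatever the absorption strength. Third, at fixed affinities, saturation can reverse the order of the zones.

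---

Each olfactory sensory neuron expresses one receptor type, and neurons of the same type pool their signals in glomeruli. The types are not spread evenly over the epithelium. Early experiments found a few zones [1, 2], but finer maps show that each type has its own broad band and that the bands overlap continuously [3–5]. A long-standing proposal links this pattern to the absorption of odorants along the airflow [6, 7]. The evidence is mixed: one atlas finds that receptor positions correlate with the solubility of their ligands [4], while other experiments find no such relation [8].

Information theory has been used to predict the sensitivities [9] and abundances [10] of receptors, and Sen and Zwicker applied it to their positions [11]. They showed that odorant concentrations decay exponentially along the cavity. They then found numerically that linear receptors with one ligand each should form disjoint zones, with the most strongly absorbed odorant detected first. They expected nonlinear responses to alter the widths of the zones but not their order, and they attributed blurred zones to retronasal smell, broad tuning, and limits of gene regulation. This leaves open whether information maximization can itself produce overlapping bands.

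We show that it can once receptors saturate. A neuron deeper in the cavity needs a higher ambient concentration to respond, so its position sets its threshold. It is known that diverse thresholds widen the range of a glomerulus [12] and that optimal response curves match the input distribution [13–15]. Transitions from equal to diverse thresholds have also been found in single populations [16, 17]. In the nose, however, hundreds of correlated types draw their thresholds from one shared sheet. We solve this competition for steep receptors and determine when zones survive at finite steepness.

## I. RESULTS

Section A defines the model, and Section B treats steep receptors with general tuning. Sections C–F treat any steepness when each type has a single decay length. All proofs are in the appendices.

### A. Saturation turns position into a threshold

We use the transport model of Ref. [11] and measure lengths in units of the cavity length. An odor is a random vector $c$ of $N_\mathrm{o}$ ambient concentrations, and odorant $i$ decays over a length $0<\lambda_i<\infty$. A neuron of type $j\in\{1,\dots,R\}$ at position $z\in[0,1]$ receives the drive

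$$u_j(c,z)=\sum_i S_{ji}\,c_i\,e^{-z/\lambda_i},\tag{1}$$

where the sensitivities $S_{ji}\ge0$ include the solubility factors. Its activity is the Hill function

$$f_j(c,z)=\frac{u_j^h}{1+u_j^h}=g(h\ln u_j),\qquad g(y)=\frac1{1+e^{-y}}.\tag{2}$$

An *arrangement* is a set of measurable densities $n_j\ge0$ with $\sum_jn_j(z)=1$. It is *zonal* if each $n_j$ is the indicator function of one interval. Arrangements *converge weakly* if their integrals over every fixed measurable set converge. Glomerulus $j$ reports

$$r_j=F_j+\sigma\xi_j,\qquad F_j=\int_0^1n_j(z)f_j(c,z)\,dz,\tag{3}$$

where the $\xi_j$ are standard normal and independent of each other and of $c$. For $h=1$ and weak odors, this is the linear model of Ref. [11].

We maximize the mutual information $I$ between $c$ and $r$, measured in nats. We write $H$ for discrete and $\mathcal H$ for differential entropy, so that

$$I=\mathcal H(r)+RL_\sigma,\qquad L_\sigma=-\tfrac12\ln(2\pi e\sigma^2).$$

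The drive decreases with $z$, so an odor activates type $j$ up to a certain depth. We call this depth the *front* $Z_j$, defined as the length of $\{z\in[0,1]:u_j(c,z)>1\}$. It equals $0$ if the type is below threshold everywhere and $1$ if it is above threshold everywhere. Let $q_j$ be the density of $Z_j$ on $(0,1)$, and set

$$Q=\sum_jq_j,\qquad W=\int_0^1Q\,dz.$$

Thus $W$ is the mean number of fronts inside the cavity. These quantities do not depend on $h$, $\sigma$, or the arrangement.

### B. Steep receptors should be distributed like their fronts

We make two assumptions.

- **(A1)** The odor $c$ has a bounded density with bounded support in $[0,\infty)^{N_\mathrm{o}}$.
- **(A2)** The $R$ vectors $v_j(z_j)=(S_{ji}e^{-z_j/\lambda_i})_i$ are linearly independent for all $z_1,\dots,z_R\in[0,1]$.

Assumption (A1) allows strongly correlated, non-Gaussian odors. Assumption (A2) holds if each type has its own single ligand. It also holds for almost every $S$ when $N_\mathrm{o}\ge2R$, because rank-deficient matrices have codimension $N_\mathrm{o}-R+1$, which then exceeds the number $R$ of free positions.

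**Theorem 1 (front law).** *Assume (A1) and (A2). Let $\sigma\to0$ and $h\to\infty$ with $(\ln\sigma)^2/h\to0$, keeping everything else fixed. There is a finite constant $C_0$ such that the following hold.*

*(i) Every fixed continuous and strictly positive arrangement transmits*

$$I=WL_\sigma+C_0+\sum_j\int_0^1q_j\ln n_j\,dz+o(1).\tag{4}$$

*(ii) The supremum of $I$ over all arrangements is given by Eq. (4) evaluated at*

$$n_j^*(z)=\frac{q_j(z)}{Q(z)}.\tag{5}$$

*Arrangements that come within $o(1)$ of the supremum converge weakly to $n^*$ on $\{Q>0\}$.*

*(iii) Zonal arrangements transmit at most $L_\sigma\int_0^1\max_jq_j\,dz+O(1)$.*

For a step response, Eq. (4) reflects the change of variables behind histogram equalization [13, 14]. The proof in Appendix B also controls rapidly oscillating arrangements, fronts that leave the cavity, and noise so weak that a glomerulus resolves more than the position of its front.

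Equation (5) says that tuning, solubility, and odor statistics matter only through the distributions of single fronts. Two types overlap wherever both can have a front. Zones perform badly because a glomerulus is merely on or off unless its front falls inside its zone. They retain at most the fraction $W^{-1}\int\max_jq_j\,dz$ of the optimal information, which is $1/R$ if all types have the same front distribution. In contrast, the best homogeneous arrangement loses a finite amount. By Eq. (4), this loss is $W$ times the mutual information between type and position under the distribution $q_j(z)/W$.

The law extends to retronasal smell if the brain knows the flow direction. The information is then a weighted sum over the two directions. The bounds of Appendix B apply to each term, so Eq. (5) holds with $q_j$ replaced by the corresponding weighted sum.

As an example, suppose that the ligands of type $j$ share the decay length $\lambda^{(j)}$. Suppose also that $P(u_j(c,0)>t)\propto t^{-\gamma_j}$ for $1\le t\le e^{1/\lambda^{(j)}}$. Then $q_j\propto e^{-b_jz}$ with $b_j=\gamma_j/\lambda^{(j)}$. Writing $\bar b(z)=\sum_ln_l^*b_l$, we find

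$$(\ln n_j^*)'=\bar b-b_j,\qquad(\ln n_j^*)''=-\sum_ln_l^*\,(b_l-\bar b)^2.\tag{6}$$

Every type thus forms one log-concave band, and the peaks move posteriorly as $b_j$ decreases. The curvature is bounded in terms of the range of the $b_j$, so the bands do not narrow as types are added. The order follows absorption if the exponents $\gamma_j$ are equal, but need not do so otherwise.

### C. A concave functional describes receptors of any steepness

We now keep $h$ finite and replace (A1) and (A2) by the following assumptions.

- **(B1)** All ligands of type $j$ have the same decay length $\lambda^{(j)}$.
- **(B2)** The vector $Y$ with components $Y_j=h\ln u_j(c,0)$ has finite second moments and a density $p$ with finite Fisher information, $\mathbb E|\nabla\ln p(Y)|^2\le JR$.

Types may still have many ligands and correlated inputs. For Gaussian $Y$, one can take $J$ to be the mean diagonal entry of the inverse covariance matrix.

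The activity is now $f_j=g(Y_j-z/\epsilon_j)$, where $\epsilon_j=\lambda^{(j)}/h$ is the width of the front. We define the slope $\rho_j$ of the glomerular response and a functional $\mathcal F$ by

$$\rho_j(y)=\int_0^1n_j(z)\,g'(y-z/\epsilon_j)\,dz,\qquad\mathcal F(n)=\sum_j\mathbb E\ln\rho_j(Y_j).\tag{7}$$

**Lemma 2.** *Assume (B1) and (B2). For every arrangement and all $\sigma,\tau>0$,*

$$\mathcal F(n)\le I-RL_\sigma-\mathcal H(Y)\le\sum_j\mathbb E\ln\Big[\rho_j(Y_j)+\frac{2\sigma}{\tau^2}\Big]+R(2\tau+J\tau^2).\tag{8}$$

*The functional $\mathcal F$ has a unique maximizer $n^\circ$. As $\sigma\to0$, arrangements within $o(1)$ of the maximal information converge weakly to $n^\circ$. For this maximizer, set*

$$\phi_j(z)=\mathbb E\,\frac{g'(Y_j-z/\epsilon_j)}{\rho_j(Y_j)},\qquad\Pi(z)=\max_j\phi_j(z).\tag{9}$$

*Then $\phi_j=\Pi$ almost everywhere on $\{n_j^\circ>0\}$.*

Here $\phi_j(z)$ is the marginal information of a neuron of type $j$ at $z$, and $\Pi$ acts as the price of space. Each term of $\mathcal F$ has the form of a mixture log-likelihood, and $\phi_j$ corresponds to Lindsay's gradient function for that problem [18].

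### D. The front law holds locally at finite steepness

Let $q_j$ now denote the density of $\epsilon_jY_j$ on the whole line, which agrees with the earlier definition on $(0,1)$. Set $k_j(x)=g'(x/\epsilon_j)/\epsilon_j$ and $\epsilon=\max_j\epsilon_j$. We average over a window of width $w$ around a point $z_0\in[0,1]$,

$$\langle\varphi\rangle=\int_0^1\chi\varphi\,dz,\qquad\chi(z)=\frac{e^{-|z-z_0|/w}}{2w}.$$

**Theorem 3 (local law).** *Assume (B1) and (B2). For every type $j$ and every window, the low-noise optimum satisfies*

$$\langle n_j^\circ\rangle\ge\Big(1-\frac{12\epsilon}{w}\Big)\frac{\langle k_j*\sqrt{q_j}\,\rangle^2}{\sum_l\mathbb E\chi(Z_l)}.\tag{10}$$

*Suppose moreover that every $\ln q_j$ is $\Lambda$-Lipschitz on $[0,1]$. With $d=\min(z_0,1-z_0)$, put*

$$\eta=\frac{12\epsilon}{w}+3\Lambda w+\Big(5+\frac{R}{2wQ(z_0)}\Big)e^{-d/w}.\tag{11}$$

*Then $\langle n_j^\circ\rangle\ge(1-\eta)\,n_j^*(z_0)$ for every $j$, and $\sum_j|\langle n_j^\circ\rangle-n_j^*(z_0)|\le2\eta$.*

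The error depends on the number of types only through the mean front density $Q/R$. Away from the ends, it is small for windows that are much wider than a front and much narrower than the scale on which the $q_j$ vary. Every type, however rare, then receives nearly its full share in each such window.

The theorem concerns local averages. The functions $\phi_j$ are analytic, so unless two of them coincide, $n^\circ$ consists of finitely many stripes of single types. Theorem 3 shows that these stripes interleave to form the bands of Eq. (5).

### E. Wide concentration ranges break up zones if affinities adapt

Fronts need not be narrow for zones to fail. To show this, we let each type also choose its overall affinity, which multiplies its row of $S$ by a constant. This replaces $Y_j$ by $Y_j+a_j$ with arbitrary $a_j\in\mathbb R$. We choose the origin such that $\mathbb Eg(Y_j)=1/2$ and define

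$$D_j(t)=\mathbb E\,\frac{g'(Y_j-t)}{g'(Y_j)}.\tag{12}$$

We consider arrays of growing size $R$ that satisfy (B1) and (B2) with fixed $J$. The pair consisting of $\epsilon_j$ and the distribution of $Y_j$ is taken from a fixed finite list of classes, and each class contains at least a fixed positive fraction of the types. An average type has $1/R$ of the neurons, so $R\sigma$ is the noise relative to its full response.

**Theorem 4 (criterion for zones).** *For such arrays, maximize $I$ over arrangements and affinities, and consider the condition*

$$D_j(t)\le1\quad\text{for all }j\text{ and all }|t|\le1/\epsilon_j.\tag{13}$$

*(i) If Eq. (13) holds, then zones of equal length, in any order and with suitable affinities, lose only $o(R)$ nats as $R\to\infty$ and $R\sigma\to0$.*

*(ii) If Eq. (13) fails, there is a $\kappa>0$ such that the following holds whenever $R\ge1/\kappa$ and $R\sigma\le\kappa$. Every zonal arrangement loses at least $\kappa R$ nats, whatever the affinities. In every arrangement that loses less, the positions of at least $\kappa R$ types have a standard deviation of at least $\kappa$.*

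In case (ii), the number of types whose spatial range covers an average point is proportional to $R$. This holds for the exact information at a fixed relative noise level.

Equation (13) is Lindsay's condition for a single mixture component to be optimal [18], restricted to the threshold shifts that the cavity can supply. We have $D_j(0)=1$, $D_j'(0)=0$, and

$$D_j''(0)=6\Big[\operatorname{Var}g(Y_j)-\frac1{12}\Big].\tag{14}$$

Zones therefore fail whenever the activity of an adapted neuron has a larger variance than a uniform variable on $[0,1]$. For log-normal drives, this test is exact.

**Corollary 5.** *If every $Y_j$ is normal, Eq. (13) holds if and only if every $\ln u_j(c,0)$ has standard deviation at most $s_\mathrm{c}/h$. Here $s_\mathrm{c}$ is the positive solution of $\operatorname{Var}g(s_\mathrm{c}\xi)=1/12$ for standard normal $\xi$.*

Numerically, $s_\mathrm{c}\approx1.69$, which corresponds to a spread of $0.73/h$ decades. The threshold does not depend on the decay lengths, although the size $\kappa$ of the loss does.

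### F. Saturation can reverse the order of zones

We finally return to fixed affinities, where zones persist if the types differ enough. Let $\bar g_j=\mathbb Eg(Y_j)$ be the mean activity at the inlet. Set $\theta_j=\ln[\bar g_j/(1-\bar g_j)]$ and $T_j=1/\epsilon_j$.

**Proposition 6.** *Assume (B1) and (B2). If the intervals*

$$\big[\,T_j\tanh(\theta_j/2-2T_j),\;T_j\tanh(\theta_j/2+2T_j)\,\big]\tag{15}$$

*are pairwise disjoint, then $n^\circ$ is zonal. From anterior to posterior, the zones follow the increasing order of these intervals.*

Suppose that the decay lengths are distinct. For weak odors, $\theta_j\to-\infty$ and the intervals shrink to the points $-h/\lambda^{(j)}$. This gives the order found in Ref. [11]. For strong odors, the intervals shrink to $+h/\lambda^{(j)}$, and the order is exactly reversed. The receptors of the most strongly absorbed odorants then lie at the back, where absorption relieves their saturation. The expectation that nonlinearities preserve the order [11] is thus false in general.

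## II. DISCUSSION

A linear receptor only loses signal through absorption. A saturating receptor also gains a range of thresholds, which a type can use only by spreading along the airflow. We showed that this effect suffices to make overlapping bands optimal, without retronasal smell, broad tuning, or imprecise development. The resulting patterns agree qualitatively with the measured maps [3–5].

The theory also offers a reason why tests of the absorption hypothesis disagree [4, 8]. In Eq. (5), position is set by how far natural odors penetrate above threshold, which depends on their concentrations as well as their solubility. A direct test would measure the distribution of fronts for natural odors and compare it with the expression profile of the same receptor. We have not made such a comparison.

The results have several limits. We assumed a one-dimensional cavity and weak additive noise, and our density assumptions exclude exactly sparse odors. Theorem 1 keeps the number of types fixed. The results at finite steepness need one decay length per type, and the case of mixed decay lengths remains open there. Human decay lengths [11] and Hill coefficients between $0.5$ and $4.4$ [19] give front widths of roughly $0.1$ to $10$, for which the bound in Eq. (11) is not informative. Theorems 1 and 3 are therefore most relevant to long or strongly absorbing channels, including artificial ones. Theorem 4 holds at every front width.

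## Appendix A: Entropy bounds and proof of Lemma 2

If a random variable $F$ is confined to an interval of length $\ell$, then for all $\tau>0$,

$$I(F;F+\sigma\xi)\le\tfrac12\ln(1+\ell^2/\sigma^2),\tag{A1}$$

$$\mathcal H(F+\sigma\xi)\le\ln(\ell+2\sigma/\tau)+\tau.\tag{A2}$$

Equation (A1) is the Gaussian maximum-entropy bound. For Eq. (A2), bound the entropy by the cross-entropy with the density proportional to $e^{-\tau x/\sigma}$, where $x$ is the distance from the interval.

**The bounds in Eq. (8).** Assumption (B2) makes $\mathcal H(Y)$ finite. If some $n_j$ vanishes identically, then $\mathcal F=-\infty$. Otherwise each $F_j$ is a strictly increasing function of $Y_j$ with slope $\rho_j$, so $\mathcal H(r)\ge\mathcal H(F)=\mathcal H(Y)+\mathcal F$.

For the upper bound, let $K=(K_j)$ label the cube of a grid of spacing $\tau$ that contains $Y$. Then

$$\mathcal H(r)\le H(K)+\sum_j\mathcal H(r_j|K_j).$$

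Gross's inequality states that $\operatorname{Ent}(\varphi^2)\le2\,\mathbb E|\nabla\varphi|^2$ under the standard Gaussian measure in any dimension [20]. The uniform measure on a cube is the image of this measure under a $(\tau/\sqrt{2\pi})$-Lipschitz map, so it obeys the same inequality with constant $\tau^2/\pi$. Applying this to $\sqrt p$ on each cube and summing gives

$$H(K)+R\ln\tau-\mathcal H(Y)\le\frac{\tau^2}{4\pi}JR.$$

Since $(\ln g')'=1-2g$, both $\ln g'$ and $\ln\rho_j$ are 1-Lipschitz. Given $K_j$, the signal $F_j$ is therefore confined to an interval of length at most $\tau e^\tau\rho_j(y)$, for every $y$ in the cell. Equation (A2) yields

$$\mathcal H(r_j|K_j)\le\ln\tau+\mathbb E\ln[\rho_j(Y_j)+2\sigma/\tau^2]+2\tau.$$

Together these estimates prove Eq. (8).

**The maximizer.** The set of arrangements is weakly sequentially compact. Weak convergence implies pointwise convergence of $\rho_j\le1/4$, so $\mathcal F$ is upper semicontinuous by Fatou's lemma and attains its maximum. The maximum is finite, as the uniform arrangement shows.

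By strict concavity of the logarithm, two maximizers have the same $\rho_j(Y_j)$ almost surely. Their $\rho_j$ then agree everywhere by analyticity. Their $n_j$ agree because the Fourier transform of $g'$ has no zeros.

Let $n$ be a weak limit point of nearly optimal arrangements as $\sigma\to0$. Equation (8) with $\tau=\sigma^{1/3}$ and Fatou's lemma give $\mathcal F(n)\ge\mathcal F(n^\circ)$, so $n=n^\circ$.

Finally, each mass $m_j=\int n_j^\circ\,dz$ is positive, and the ratio in Eq. (9) lies between $e^{-1/\epsilon_j}/m_j$ and $e^{1/\epsilon_j}/m_j$. The derivative of $\mathcal F$ at $n^\circ$ towards any arrangement $n$ therefore exists and equals $\sum_j\int\phi_j(n_j-n_j^\circ)\,dz$. It cannot be positive. Choosing $n$ to select a largest $\phi_j$ at each point proves the last claim. ∎

## Appendix B: Proof of Theorem 1

**Geometry of the fronts.** Let the pattern $B$ record for each type whether $Z_j=0$, $0<Z_j<1$, or $Z_j=1$. Let $A$ be the set of types with $0<Z_j<1$, so that $\mathbb E|A|=W$. Each pattern is defined by linear inequalities on $u_j(c,0)$ and $u_j(c,1)$, and is thus a convex set of odors. For $j\in A$, differentiating $u_j(c,Z_j)=1$ gives

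$$\nabla Z_j=\frac{v_j(Z_j)}{\beta_j},\qquad\beta_j=-\partial_z\ln u_j(c,Z_j)\in[\lambda_{\max}^{-1},\lambda_{\min}^{-1}].\tag{B1}$$

Take a bounded box in the orthant that contains the support of $c$. Cut it along the patterns and a fine grid into finitely many convex pieces. By assumption (A2) and compactness, the largest maximal minor of the matrix with rows $v_j(z_j)$, $j\in A$, is bounded away from zero. By Eq. (B1), the fronts vary little within a small piece. We can therefore choose for each piece a set $V$ of $|A|$ coordinates of $c$ with the following property.

**(P)** Take the $V$-components of $v_j(Z_j)$ for $j\in A$, evaluating each row at an arbitrary point of the piece. The determinant of this matrix is bounded away from zero, also after uniformly small perturbations of the rows.

Let $\Omega$ consist of the label of the piece and the coordinates outside $V$. Given $\Omega$, the vector $V$ ranges over a convex set. The mean value theorem, applied row by row, and (P) show that $V\mapsto Z_A$ is injective. Its Jacobian is bounded above and away from zero. Hence $Z_A$ has a bounded density on each pattern, and

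$$C_0=H(B)+\mathcal H(Z_A|B)$$

is finite. The entropies $\mathcal H(V|\Omega)$ and $\mathcal H(Z_A|\Omega)$ are finite as well, by assumption (A1).

Put $\vartheta=2\ln(1/\sigma)/h$, so that $\vartheta L_\sigma\to0$. The variable $u_j(c,z)=v_j(z)\cdot c$ has a density that is bounded uniformly in $z$. Consequently,

$$P\big(|\ln u_j(c,z)|\le\vartheta\big)=O(\vartheta).\tag{B2}$$

Outside this event, $f_j(c,z)$ is within $\sigma^2$ of $0$ or $1$.

**Upper bound.** Consider arrangements $\tilde n$ that converge weakly to $n$ along a sequence of parameters. Divide $(0,1)$ into cells of dyadic length $\Delta$. Let $K_j$ record the cell that contains $Z_j$, with separate labels for $Z_j=0$ and $Z_j=1$. Subadditivity of entropy gives

$$I\le H(K)+\sum_jI(F_j;r_j|K_j).\tag{B3}$$

Given $Z_j=0$ or $Z_j=1$, the signal $F_j$ lies in a fixed interval of length $\sigma^2$, except on the event in Eq. (B2) with $z=0$ or $z=1$. Conditioning on this event costs at most its binary entropy, which vanishes. By Eq. (A1), these two labels then contribute $O(\vartheta L_\sigma)+o(1)=o(1)$.

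If $Z_j$ lies in a cell, then $|f_j-\mathbf 1_{z<Z_j}|\le e^{-h|z-Z_j|/\lambda_{\max}}$. The signal is thus confined to an interval of length $\int_{\text{cell}}\tilde n_j\,dz+4\lambda_{\max}/h$. Using Eq. (A2) with $\tau=\sqrt\sigma$, we obtain

$$\limsup\,(I-WL_\sigma)\le H(K)+W\ln\Delta+\sum_j\int q_j\ln\bar n_j\,dz,$$

where $\bar n_j$ is the cell average of $n_j$.

Now let $\Delta\to0$. The quantity $H(K)+W\ln\Delta$ equals $C_0$ with the densities of $Z_A$ replaced by their cell averages. It tends to $C_0$ by Lebesgue differentiation and bounded convergence. Since $\ln\bar n_j\le0$, Fatou's lemma gives

$$\limsup\,(I-WL_\sigma)\le C_0+\sum_j\int q_j\ln n_j\,dz.\tag{B4}$$

**Lower bound.** Let $n$ be continuous and strictly positive. For $j\in A$,

$$\nabla F_j=\int_0^1n_j(z)\,\frac{h\,g'(h\ln u_j)}{u_j}\,v_j(z)\,dz.$$

Substitute $t=\ln u_j(c,z)$. Then $t$ runs over an interval that contains $0$ and has length at least $1/\lambda_{\max}$, and $|z-Z_j|\le\lambda_{\max}|t|$. The measure $hg'(ht)e^{-t}dt$ concentrates at $0$, with mass tending to $1/2$ on each side. Therefore

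$$\nabla F_j=\omega_j(c)\,[v_j(Z_j)+o(1)]$$

uniformly on each piece. The scalar $\omega_j$ is bounded above and away from zero, and it converges pointwise to $n_j(Z_j)/\beta_j$.

For large $h$, property (P) now shows that $V\mapsto F_A$ is injective given $\Omega$. Changing variables, comparing with Eq. (B1), and using bounded convergence, we find

$$\mathcal H(F_A|\Omega)\to\mathcal H(Z_A|\Omega)+\sum_j\int q_j\ln n_j\,dz.\tag{B5}$$

The chain rule and $\mathcal H(r_A|\Omega)\ge\mathcal H(F_A|\Omega)$ give

$$I\ge I(\Omega;r)+I(c;r_A|\Omega)\ge I(\Omega;r)+\mathcal H(F_A|\Omega)+WL_\sigma.\tag{B6}$$

Moreover, $r_j$ converges almost surely to $\int_0^{Z_j}n_j\,dz$, which determines $Z_j$. Mutual information is lower semicontinuous under weak convergence of the joint distribution [21]. Since $B$ is a function both of $\Omega$ and of $Z$,

$$\liminf I(\Omega;r)\ge I(\Omega;Z)=C_0-\mathcal H(Z_A|\Omega).\tag{B7}$$

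Equations (B4)–(B7) prove part (i).

**The optimum.** Where $Q>0$, Gibbs' inequality gives $\sum_jq_j\ln n_j\le\sum_jq_j\ln n_j^*$, with equality only for $n=n^*$. Extend $n_j^*$ by $1/R$ to the rest of the line, mollify it, and mix it with a fraction $\alpha$ of the uniform arrangement. Part (i) applies to the result. Removing the mollification and then letting $\alpha\to0$ shows that the value at $n^*$ is approached. Weak compactness and Eq. (B4) show that it is not exceeded. They also show that every limit point of nearly optimal arrangements equals $n^*$ on $\{Q>0\}$. This proves part (ii).

**Zones.** Let type $j$ occupy $[z_j^-,z_j^+]$. Use Eq. (B3) with three labels: *off* if $\ln u_j(c,z_j^-)<-\vartheta$, *on* if $\ln u_j(c,z_j^+)>\vartheta$, and *graded* otherwise. Then $H(K)\le R\ln3$. By Eq. (A1), the first two labels contribute $o(1)$, and the third contributes at most $L_\sigma+O(1)$ times its probability. By Eq. (B2), this probability is at most $\int_{z_j^-}^{z_j^+}q_j\,dz+O(\vartheta)$. Summing over the disjoint zones proves part (iii). ∎

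## Appendix C: Proof of Theorem 3

Write $n=n^\circ$, $X_j=\epsilon_jY_j$, and $\nu_j=k_j*n_j$, so that $\phi_j(z)=\mathbb E[k_j(X_j-z)/\nu_j(X_j)]$. The front $Z_j$ is the point of $[0,1]$ closest to $X_j$. Put $s=\epsilon/w$. We may assume $s<1/12$. We use the bounds $e^{-|y|}/4\le g'(y)\le e^{-|y|}$ and the fact that $\ln\chi$ is $(1/w)$-Lipschitz. They imply

$$k_j*\chi\le\Big(1+\int e^{-|y|}(e^{s|y|}-1)\,dy\Big)\chi=\frac{1+s}{1-s}\,\chi.\tag{C1}$$

**The price of space is bounded by the density of fronts.** We have $\chi(z)\le\chi(Z_j)+\chi(z)|z-Z_j|/w$. Integrate this against $n_j(z)k_j(X_j-z)/\nu_j(X_j)$, which is a probability density in $z$, and take expectations. This gives

$$\langle n_j\phi_j\rangle\le\mathbb E\chi(Z_j)+\frac{\langle n_jM_j\rangle}{w},\qquad M_j(z)=\mathbb E\,\frac{|z-Z_j|\,k_j(X_j-z)}{\nu_j(X_j)}.\tag{C2}$$

Every $y$ between $z$ and $Z_j$ lies in $[0,1]$ and between $z$ and $X_j$. For such $y$,

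$$k_j(X_j-z)\le4\,k_j(X_j-y)\,e^{-|y-z|/\epsilon}.$$

Integrating over these $y$ and using $\phi_j\le\Pi$, we obtain

$$M_j(z)\le4\int_0^1\Pi(y)\,e^{-|y-z|/\epsilon}\,dy.$$

This bound does not depend on $j$. We now sum Eq. (C2) over $j$, using $\sum_jn_j=1$ and, from Lemma 2, $\sum_jn_j\phi_j=\Pi$. Since $\int\chi(z)e^{-|y-z|/\epsilon}dz\le2\epsilon\chi(y)/(1-s)$, the last terms sum to at most $8s\langle\Pi\rangle/(1-s)$. Hence

$$\langle\Pi\rangle\le\frac{1-s}{1-9s}\sum_l\mathbb E\chi(Z_l).\tag{C3}$$

**A bounded price forces every type to be present.** Apply the Cauchy–Schwarz inequality to $\sqrt{q_j}=\sqrt{q_j/\nu_j}\,\sqrt{\nu_j}$, with the measure $\chi(z)k_j(x-z)\,dx\,dz$ for $x\in\mathbb R$ and $z\in[0,1]$. Using Eq. (C1) twice, we find

$$\langle k_j*\sqrt{q_j}\,\rangle^2\le\langle\phi_j\rangle\langle k_j*k_j*n_j\rangle\le\Big(\frac{1+s}{1-s}\Big)^2\langle\Pi\rangle\langle n_j\rangle.$$

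Together with Eq. (C3) and $(1-9s)(1-s)/(1+s)^2\ge1-12s$, this proves Eq. (10).

**Smooth front distributions.** We may assume $\eta<1$. Extend the above measure to a probability measure on $\mathbb R^2$. By Eq. (C1), the event that $z$ or $x$ lies outside $[0,1]$ has probability at most $\tfrac52e^{-d/w}$. The mean of $|x-z_0|$ is at most $w+2\epsilon\le2w$. On $[0,1]$ we have $\sqrt{q_j(x)}\ge\sqrt{q_j(z_0)}\,(1-\Lambda|x-z_0|/2)$. Consequently,

$$\langle k_j*\sqrt{q_j}\,\rangle^2\ge q_j(z_0)\,(1-5e^{-d/w}-2\Lambda w).$$

Separating interior fronts from those at the two ends gives

$$\sum_l\mathbb E\chi(Z_l)\le\frac{Q(z_0)}{1-\Lambda w}+\frac{R}{2w}e^{-d/w}.$$

Inserting both bounds into Eq. (10) yields $\langle n_j\rangle\ge(1-\eta)n_j^*(z_0)$. The deficits thus sum to at most $\eta$. So do the excesses, because $\sum_j\langle n_j\rangle\le1=\sum_jn_j^*(z_0)$. ∎

## Appendix D: Proofs of Theorem 4 and Corollary 5

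Let $m_j=\int n_j\,dz$ and $T_j=1/\epsilon_j$. Let $\mu_j$ be the distribution of the threshold $T_jz-a_j$ when $z$ has density $n_j/m_j$. If $m_j=0$, take the point mass $\mu_j=\delta_0$. The support of $\mu_j$ has diameter at most $T_j$. For $\zeta\ge0$, define

$$G_\mu(y)=\int g'(y-t)\,\mu(dt),\qquad\Psi_j^\zeta(\mu)=\mathbb E\ln[G_\mu(Y_j)+\zeta],\qquad\Psi_j=\Psi_j^0.$$

Then $\mathcal F=\sum_j[\ln m_j+\Psi_j(\mu_j)]$. Moving all thresholds by at most $x$ changes $\Psi_j$ by at most $x$. We abbreviate

$$\tilde I=I-RL_\sigma-\mathcal H(Y),\qquad\mathcal F_0=-R\ln R+\sum_j\Psi_j(\delta_0).$$

The affinities change neither $\mathcal H(Y)$ nor $J$.

**Uniform control of the noise.** Use Eq. (8) with $\tau=(R\sigma)^{1/3}$ and set $\zeta=\sqrt{2\tau}$, so that $2\sigma/\tau^2=\zeta^2/R$. We have $m_jG+\zeta^2/R\le(m_j+\zeta/R)(G+\zeta)$. By concavity, $\sum_j\ln(m_j+\zeta/R)\le-R\ln R+R\zeta$. Therefore

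$$\mathcal F\le\tilde I\le-R\ln R+\sum_j\Psi_j^\zeta(\mu_j)+R\,o(1),\tag{D1}$$

where $o(1)$ vanishes with $R\sigma$, uniformly in $R$, the arrangement, and the affinities.

As $\zeta\to0$, the supremum of $\Psi_j^\zeta$ tends to that of $\Psi_j$. This holds both over measures whose support has diameter at most $T_j$ and over point masses. To see it, take nearly maximizing measures. They cannot drift to infinity, since Fatou's lemma would then give the value $-\infty$. A subsequence thus converges weakly, and Fatou's lemma bounds the limiting value by $\Psi_j$ of the limit. The convergence is uniform in $j$ because there are finitely many classes.

**Shifting the thresholds.** The derivative of $\Psi_j$ under a rigid shift of $\mu$ to the right is the expectation of a weighted average of $2g(Y_j-t)-1$ over the thresholds $t$. If all thresholds are nonnegative, it is at most $\mathbb E[2g(Y_j)-1]=0$. If all are nonpositive, it is at least $0$. Hence $\delta_0$ is the best point mass. Moreover, any admissible $\mu$ can be shifted into $[-T_j,T_j]$ without lowering $\Psi_j$.

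**Part (i).** For $\mu$ supported in $[-T_j,T_j]$, Jensen's inequality and Eq. (13) give

$$\Psi_j(\mu)-\Psi_j(\delta_0)\le\ln\int D_j\,d\mu\le0.$$

Equation (D1) then gives $\tilde I\le\mathcal F_0+R\,o(1)$ for all arrangements and affinities. For equal zones, choose $a_j$ such that all thresholds of type $j$ lie within $T_j/R$ of zero. Then $\tilde I\ge\mathcal F\ge\mathcal F_0-\max_jT_j$, which proves part (i).

**Part (ii): an arrangement that gains.** By continuity, some class has $D_j(t)>1$ for some $t$ with $0<|t|<T_j$. The derivative of $\Psi_j((1-\alpha)\delta_0+\alpha\delta_t)$ at $\alpha=0$ is $D_j(t)-1>0$. For some $\alpha\in(0,1)$, this mixture thus exceeds $\Psi_j(\delta_0)$ by an amount $2\gamma>0$.

Choose $z_1,z_2\in[0,1)$ with $z_2-z_1=t/T_j$ and $\min(z_1,z_2)=0$. Choose $\beta>0$ smaller than $\gamma/T_j$, $|t|/T_j$, $1-|t|/T_j$, and the lower bound on the fraction of types in this class. Let $M=\lfloor\beta R\rfloor$ types of the class share the two disjoint intervals

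$$[z_1,\,z_1+(1-\alpha)M/R]\quad\text{and}\quad[z_2,\,z_2+\alpha M/R]$$

equally. Each has mass $1/R$ and, with $a_j=T_jz_1$, gains at least $\gamma$ over $\Psi_j(\delta_0)$.

Divide the remaining two intervals consecutively among the other types, giving each the mass $1/R$. At most one type is split, and with a suitable affinity it loses at most $\max_lT_l$. The others lose $O(1/R)$ each. For large $R$, we obtain

$$\sup\tilde I\ge\mathcal F_0+\gamma\beta R/2.\tag{D2}$$

**Part (ii): narrow types cannot gain.** Let $\bar t$ be the mean of $\mu_j$. The function $\ln g'$ is concave with slope in $[-1,1]$. Bounding it by its tangent at $y-\bar t$, and using $e^x\le1+x+e^{T_j}x^2$ for $|x|\le T_j$, gives

$$G_{\mu_j}(y)\le g'(y-\bar t)\,\big(1+e^{T_j}\operatorname{Var}\mu_j\big).$$

Hence $\Psi_j^\zeta(\mu_j)\le\Psi_j^\zeta(\delta_{\bar t})+e^{T_j}\operatorname{Var}\mu_j$, and $\Psi_j^\zeta(\delta_{\bar t})\le\Psi_j(\delta_0)+o(1)$. Let $V_j=\operatorname{Var}\mu_j/T_j^2$ be the variance of the positions of type $j$, and let $C=\max_jT_j^2e^{T_j}$. Equation (D1) becomes

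$$\tilde I\le\mathcal F_0+C\sum_jV_j+R\,o(1).\tag{D3}$$

Compare Eqs. (D2) and (D3) for large $R$ and small $R\sigma$. Every arrangement that loses less than $\gamma\beta R/4$ has $\sum_jV_j\ge\gamma\beta R/(8C)$. Since $V_j\le1$, at least a fraction $\gamma\beta/(16C)$ of the types have $V_j\ge\gamma\beta/(16C)$. A zonal arrangement has $\sum_jV_j\le1/12$ and is therefore excluded for large $R$. Choosing $\kappa$ small enough proves part (ii). ∎

**Proof of Corollary 5.** Our choice of origin gives $Y_j$ mean zero. Put $U=\tanh(Y_j/2)=2g(Y_j)-1$ and $x=\tanh(t/2)$. The addition formula for $\cosh$ and the symmetry of $U$ give

$$D_j(t)=\mathbb E\,\frac{1-x^2}{(1-xU)^2}=(1-x^2)\sum_{k\ge0}(2k+1)\,x^{2k}\,\mathbb EU^{2k}.\tag{D4}$$

If $\mathbb EU^2>1/3$, then $D_j(t)>1$ for small $t\ne0$.

Suppose instead that $\mathbb EU^2\le1/3$. The density of $|U|$ at $\tanh(y/2)$ is the density of $Y_j$ at $y$ divided by $g'(y)$. The logarithm of this ratio is concave in $y^2$, so the density of $|U|$ exceeds $1$ on a single interval. The function $\Gamma(u)=P(|U|>u)-(1-u)$ vanishes at $0$ and $1$. It is therefore nonnegative up to some $u_0$ and nonpositive beyond it. For $k\ge1$,

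$$\mathbb EU^{2k}-\frac1{2k+1}=\int_0^12k\,u^{2k-1}\Gamma(u)\,du\le k\,u_0^{2k-2}\Big(\mathbb EU^2-\frac13\Big)\le0.$$

Equation (D4) now gives $D_j\le1$ everywhere. Finally, $\mathbb EU^2=4\operatorname{Var}g(Y_j)$ increases strictly from $0$ to $1$ with the standard deviation of $Y_j=h\ln u_j(c,0)$. ∎

## Appendix E: Proof of Proposition 6

Write $g_z=g(Y_j-T_jz)$ and $\omega=g'(Y_j-T_jz)/\rho_j(Y_j)$. Differentiating Eq. (9) gives

$$(\ln\phi_j)'(z)=T_j\,\frac{\mathbb E[\omega(2g_z-1)]}{\mathbb E\omega}=T_j\tanh\Big(\frac12\ln\frac{\mathbb E[\omega g_z]}{\mathbb E[\omega(1-g_z)]}\Big).$$

Each of the quantities $m_j\omega$, $g_z/g_0$, and $(1-g_z)/(1-g_0)$ lies between $e^{-T_j}$ and $e^{T_j}$. The logarithm therefore differs from $\theta_j$ by at most $4T_j$, and $(\ln\phi_j)'$ stays in the interval given by Eq. (15). If the interval of type $j$ lies below that of type $l$, then $\phi_l/\phi_j$ increases strictly. By Lemma 2, type $j$ then lies entirely in front of type $l$, up to a null set. Since the types fill the cavity, each occupies one interval. ∎
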